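# Minimax Error for the Optimal Filter Derivative under Two-Step Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral, Doucet and Singh (2011) proved that $N$ particles approximate the filter derivative with mean square error $O(1/N)$, uniformly in time, when the transition density is bounded above and below. For the filter itself it suffices to bound the *two-step* transition density. We show that this does not suffice for the derivative, and we determine the loss. We consider models with bounded scores whose likelihoods and two-step densities are bounded above and below. An algorithm may make $N$ adaptive black-box calls to a simulator, the one-step densities, the scores and the test function. At time $n\ge2$ the minimax mean square error has exact order
$$\frac1N\min\Big\{n,\frac{\log N}{\log\log N}\Big\}$$
for time-homogeneous models, and $N^{-1}\min\{n,\log N\}$ for time-varying ones. The lower bounds persist if only evaluations of the test function are charged and the other calls have any fixed finite budget. In the homogeneous case the rate is attained by Padé extrapolation of short particle runs.

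*Some key words*: Feynman–Kac models, Sequential Monte Carlo, Filter derivative, Minimax lower bounds, Broadcasting on trees, Fredholm determinants.

## 1 Introduction

Let $\{X_k\}_{k\ge0}$ be a Markov chain on a probability space $(\mathcal X,dx)$, with initial density $\pi_\theta$ and transition densities $f_{\theta,k}(x'|x)$. The parameter $\theta$ ranges over an open interval. Given positive potentials $g_{\theta,k}$, define the probability measure
$$\mathbb Q_{\theta,n}(dx_{0:n})\propto\pi_\theta(x_0)\prod_{k=1}^n g_{\theta,k-1}(x_{k-1})f_{\theta,k}(x_k|x_{k-1})\,dx_{0:n}.$$
Its time $n$ marginal $\eta_{\theta,n}$ is the filter, and $\zeta_{\theta,n}=\nabla\eta_{\theta,n}$ is the filter derivative. In a state-space model, $f_{\theta,k}=f_\theta$ and $g_{\theta,k}=g_\theta(y_k|\cdot)$ for observations $y_k$. We call a model *homogeneous* if neither $f_{\theta,k}$ nor $g_{\theta,k}$ depends on $k$.

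Del Moral, Doucet and Singh (2011), hereafter DDS, analysed the $O(N^2)$ estimate of $\zeta_{\theta,n}$ described in Poyiadjis et al. (2011). Their Assumption (A) requires $\rho^{-1}\le f_\theta\le\rho$, similar bounds on $g_\theta$, and bounded scores. They obtained a mean square error of at most $C/N$, where $C$ depends only on these bounds. They also gave an example in which the asymptotic variance of the cheaper path-space estimate grows linearly in $n$. Their conclusion points to homogeneous Feynman–Kac models as an application and raises the question of weakening (A).

Under strong mixing, Olsson and Westerborn Alenlöv (2020) obtained a uniformly bounded asymptotic variance at linear cost, and Tadić and Doucet (2018) bounded the bias of the $O(N^2)$ estimate. Dau and Chopin (2023) proved stability for a large family of backward smoothers. Other methods avoid backward kernels by truncating or discounting the past, at the price of a bias (Olsson et al., 2008; Nemeth et al., 2016; Tan et al., 2024). These works analyse particular algorithms, and so leave open what is possible without (A).

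We study a standard relaxation of (A), in which the bounds on $f_\theta$ are imposed only after two transitions. The particle filter remains uniformly stable under this condition (Del Moral, 2004, Theorem 7.4.4). We prove that the DDS bound for the derivative does not survive, for their algorithm or for any other with black-box access to the model. In the worst case, the linear growth that DDS found for the path-space estimate affects every algorithm. It continues up to a time of order $\log N/\log\log N$ for homogeneous models and $\log N$ for time-varying ones. Matching algorithms show that it then stops.

Section 2 describes the algorithms and Section 3 states the theorems. Section 4 constructs the hard models, and the Appendix contains the proofs.

### 1.1 Notation and definitions

The parameter $\theta$ is omitted when it is fixed. We write $\|\cdot\|$ for the uniform norm of a function, $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$, and $Q_k(x,dx')=g_{k-1}(x)f_k(x'|x)dx'$. For operators on a Hilbert space, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm tr}$ the trace norm. Put
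$$\ell_N=\min\{\ell\ge1:\ell!\ge N\}\sim\frac{\log N}{\log\log N}.$$

An *algorithm* for estimating $\zeta_{\theta,n}(\varphi)$ knows $(\mathcal X,dx)$, $\theta$, $n$ and the constants $\rho,\delta,c$ of Section 3. It learns about the model and $\varphi$ through *calls*. A call does one of the following:

1. It draws a fresh sample from $\pi$ or from $f_k(\cdot|x)$.
2. It evaluates $\pi$, $f_k$ or $g_k$, or the logarithmic derivative of one of them.
3. It evaluates $\varphi$.

The states, the time $k\le n$ and the parameter value in a call are arbitrary. They may depend on all earlier answers and on private randomness. Other computation is free.

## 2 Estimating the filter derivative

Let $t_0=\nabla\log\pi$ and $t_k=\nabla\log\{g_{k-1}(x_{k-1})f_k(x_k|x_{k-1})\}$, and put $T_n=\sum_{k\le n}t_k$. The score identity (DDS, Section 2) reads
$$\zeta_n(\varphi)=\mathbb Q_n(T_n\varphi)-\mathbb Q_n(T_n)\mathbb Q_n(\varphi),\tag{2.1}$$
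where $\varphi$ is applied to $x_n$. The first algorithm is the path-space method. Its effort is concentrated where errors matter most, as in multilevel Monte Carlo (Giles, 2008).

---
**Algorithm 1: Path-space estimate with a budget of $N$ calls**

- Put $N_p=\lfloor N/(10(n-p+1)^2)\rfloor$ for $0\le p\le n$. If $N_0=0$, return $0$. Otherwise draw $N_0$ independent particles from $\pi$.
- For $p=1,\dots,n$, form $N_p$ conditionally independent paths. For each, select a path of generation $p-1$ with probability proportional to $g_{p-1}(x_{p-1})$ and extend it by a draw from $f_p$.
- Let $\mathbb Q_p^N$ be the empirical measure of generation $p$. Return (2.1) with $\mathbb Q^N_n$ in place of $\mathbb Q_n$.
---

Each particle needs at most five calls, so the budget is respected. For large $n$ one can discard all but the last $O(\log N)$ time steps. This turns out to be optimal for time-varying models.

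For a homogeneous model one can stop sooner and extrapolate. The next algorithm uses an integer $m$ and a constant $C_0$, supplied by Lemma 6.3, which depend only on $\rho,\delta,c$. We write $[z^k]$ for the coefficient of $z^k$ in a power series.

---
**Algorithm 2: Extrapolated estimate for a homogeneous model**

- Put $\ell=\ell_N$. If $n<(2\ell+2)m$, use Algorithm 1. Otherwise write $n=n_1+Jm$ with $m\le n_1<2m$, and let $a_j=\zeta_{n_1+jm}(\varphi)$.
- Use Algorithm 1 to compute estimates $\hat a_0,\dots,\hat a_\ell$ with budget $\lfloor N/(2\ell+2)\rfloor$ each, and $\hat a_{2\ell}$ with budget $\lfloor N/2\rfloor$. Put $\hat d(z)=\sum_{j<\ell}(\hat a_{j+1}-\hat a_j)z^j$.
- Consider real polynomials $p,e$ of degree less than $\ell$ whose coefficients satisfy
$$p_0=1,\qquad |p_k|\le 8^{-k}/k!,\qquad |e_k|\le C_0/k!.\tag{2.2}$$
Find a pair $(\hat p,\hat e)$ minimizing $\max_{k<\ell}|[z^k](p\hat d-e)|$. This is a linear program.
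- Return $\hat a_{2\ell}+\sum_{j=2\ell}^{J-1}[z^j](\hat e/\hat p)$.
---

The fit is a constrained Padé approximation. Its analysis uses the factorial decay of the coefficients of a Fredholm determinant. That decay is a known means of accelerating deterministic computations; see for example Pollicott (2010).

## 3 Optimality of the estimates

Fix $\rho,\delta>1$ and $c>0$.

**(A2)** The functions $\pi_\theta,f_{\theta,k},g_{\theta,k}$ are differentiable in $\theta$. For all values of their arguments,
$$\rho^{-1}\le\int f_{\theta,k+1}(x''|x')f_{\theta,k}(x'|x)\,dx'\le\rho,\qquad \delta^{-1}\le g_{\theta,k}\le\delta,$$
$$|\nabla\pi_\theta|\le c\,\pi_\theta,\qquad|\nabla f_{\theta,k}|\le c f_{\theta,k},\qquad|\nabla g_{\theta,k}|\le c\, g_{\theta,k}.$$

Logarithmic derivatives are set to zero where a density vanishes. With $dx$ normalized, (A) implies (A2). The constants $c_1>0$ and $C$ below depend only on $\rho,\delta,c$.

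**Theorem 3.1.** *Let $n\ge2$ and $1\le N\le\overline N<\infty$. Consider any algorithm that, on every model, makes at most $\overline N$ calls, of which at most $N$ evaluate $\varphi$.*

*(i) There are a homogeneous model satisfying (A2) and a function $\varphi$ with $\operatorname{osc}\varphi\le1$ for which its mean square error in estimating $\zeta_{0,n}(\varphi)$ is at least*
$$c_1\min\{n,\ell_N\}/N.$$
*The model is a finite state-space model with a constant observation sequence.*

*(ii) If the transition densities may vary with time, the same holds with $c_1\min\{n,1+\log N\}/N$.*

**Theorem 3.2.** *Assume (A2), and let $n,N\ge1$ and $\operatorname{osc}\varphi\le1$. Each of the following is achieved with at most $N$ calls in total.*

*(i) For a homogeneous model, Algorithm 2 estimates $\zeta_{\theta,n}(\varphi)$ with mean square error at most $C\min\{n,\ell_N\}/N$.*

*(ii) For any model, $\zeta_{\theta,n}(\varphi)$ can be estimated with mean square error at most $C\min\{n,1+\log N\}/N$.*

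*(iii) For any model, $\eta_{\theta,n}(\varphi)$ can be estimated with mean square error at most $C/N$.*

The algorithm of DDS evaluates $\varphi$ at $N$ particles and makes $O(nN^2)$ other calls, so Theorem 3.1 covers it. The theorem also covers every other method that represents $\zeta_{\theta,n}$ by a signed measure with $N$ atoms, however large its fixed budget for choosing them.

These are worst-case statements, and the hard model depends on $n$, $N$ and $\overline N$. What they exclude is a bound $C/N$ whose constant, as in DDS, depends only on the constants in the assumption. Algorithms are not given the two-step density or the internal workings of the simulator.

## 4 Construction of the hard models

We arrange that $\varphi$ responds to the last $L$ scores only through a faint multiple of $\sin(\alpha\sum s_k)$. Here the $s_k$ are the signs of the scores and $\alpha\approx L^{-1/2}$. The sine stays bounded however an algorithm selects its paths, but its covariance with $\sum s_k$ has order $\sqrt L$.

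### 4.1 A rotating delay line

Let $\kappa>0$ be a small rational number depending only on $\rho,\delta,c$. Put $\lambda=\kappa/L$ in the homogeneous case and $\lambda=\kappa$ in the time-varying case. Here $L$ is the largest integer in $\{1,\dots,n-1\}$ with $\lceil\sqrt N\rceil\lambda^L\ge\kappa$; the value $L=1$ always qualifies. Maximality gives, in the two cases respectively,
$$L\ge c_2\min\{n,\ell_N\},\qquad L\ge c_2\min\{n,1+\log N\},\tag{4.1}$$
where $c_2>0$ depends only on $\kappa$. Put
$$\varepsilon=\frac{\kappa^2}{\lceil\sqrt N\rceil\lambda^{L}}\le\kappa.$$

Let $R$ be the rotation of the plane through the acute angle $\alpha$ with $\tan(\alpha/2)=1/\lceil2\sqrt L\rceil$. Its entries are rational, $\sin\alpha\ge1/(3\sqrt L)$, and $\cos\alpha\ge1-1/(2L)$.

Let $\mathcal U=\{-1,1\}^2$. All finite sets carry the uniform probability measure. A *base state* is $\xi=(s,u^0,\dots,u^L)\in\{-1,1\}\times\mathcal U^{L+1}$. For $\sigma\in\{-1,0,1\}$ define
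$$F_0(\xi,\xi')=1+\sigma\varepsilon\,u'^{\,0}_1,\qquad F_i(\xi,\xi')=1+\lambda\,u'^{\,i}\cdot R^{s}u^{i-1}\quad(1\le i\le L).$$
The base transition densities $f_k^\circ$ are as follows.

- In the homogeneous case, $f^\circ_k=\prod_{i=0}^LF_i$ for every $k$.
- In the time-varying case, $f^\circ_{n-L+i}=F_i$ for $0\le i\le L$, and $f_k^\circ=1$ otherwise.

In both cases $1-3\kappa\le f_k^\circ\le e^{3\kappa}$. A homogeneous model must run all $L$ stages at once. This is why we take $\lambda=\kappa/L$, and it produces the factor $\log\log N$.

Take $\pi=1$, $\varphi=u^L_2/2$ and $g_\theta=1+\kappa\theta s$ for $|\theta|<1$. This potential is the likelihood of $y=1$ under the observation density $1+\kappa\theta ys$ on $\{-1,1\}$. Choose $\kappa$ so that $\rho^{-1}\le f_k^\circ\le\min\{\rho,2\}$, so that $g_\theta$ satisfies (A2), and so that $\kappa\le\min\{\lambda_0,1/4\}$, with $\lambda_0$ from Lemma 6.4.

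Under $\mathbb Q_{\theta,n}$, each $s_k$ with $k<n$ has mean $\kappa\theta$. It is independent of the earlier states and of the other coordinates at time $k$. Identifying the plane with $\mathbb C$, each stage multiplies the mean of the transmitted coordinate by $\lambda(\cos\alpha+\mathrm i\kappa\theta\sin\alpha)$. Hence
$$\eta_{\theta,n}(\varphi)=\tfrac12\sigma\varepsilon\lambda^L\operatorname{Im}(\cos\alpha+\mathrm i\kappa\theta\sin\alpha)^L.$$
It follows that $\zeta_{0,n}(\varphi)=\sigma a_*$, where
$$a_*=\tfrac12\varepsilon\lambda^L\kappa L\sin\alpha\cos^{L-1}\alpha\ \ge\ \frac{\kappa^3\sqrt L}{12\lceil\sqrt N\rceil}.\tag{4.2}$$

### 4.2 Making the one-step density uninformative

Let $D$ be a common denominator of all values of the $f_k^\circ$, and let $K>4D(n+1)$ be a large integer. A full state is $x=(\xi,a,b)$ with $a,b\in\mathbb Z/K\mathbb Z$. Put $w_k=0$ in the homogeneous case and $w_k=2Dk$ in the time-varying case. Define
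$$f_k(x'|x)=\frac KD\,\mathbf 1\big\{a'-b-w_k\in\{0,1,\dots,Df_k^\circ(\xi'|\xi)-1\}\big\}.\tag{4.3}$$
Averaging (4.3) over $a'$, or over $b$, gives $f_k^\circ(\xi'|\xi)$. Thus $f_k$ is a transition density, the $\xi$ component is the base chain, and the two-step density is that of the base chain. So (A2) and (4.2) hold.

Finally, relabel the states by a uniformly random permutation that is not disclosed to the algorithm. This device is borrowed from generic-group lower bounds (Shoup, 1997).

## 5 Conclusion

Under two-step mixing, the filter can be computed to root mean square accuracy $\epsilon$ with $O(\epsilon^{-2})$ calls at any time. Its derivative is strictly harder. In the worst case over models and times, the number of calls needed has exact order $\epsilon^{-2}\log(1/\epsilon)/\log\log(1/\epsilon)$ for homogeneous models and $\epsilon^{-2}\log(1/\epsilon)$ for time-varying ones.

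For state-space models with a fixed transition density and arbitrary observations, Theorems 3.1(i) and 3.2(ii) determine the minimax error within a factor of order $\log\log N$. We leave that gap open.

## 6 Appendix

Constants $C$ may change from line to line. We begin with consequences of (A2).

The density of $Q_{p+1}Q_{p+2}$ lies between $(\delta^2\rho)^{-1}$ and $\delta^2\rho$. Hence $G_p=Q_{p+1}\cdots Q_n(1)$ satisfies
$$\sup G_p\le\delta^4\rho^2\inf G_p.\tag{6.1}$$
Under $\mathbb Q_n$ the states form a Markov chain. Its transition from time $p$ to time $p+2$ dominates $\delta^{-4}\rho^{-2}$ times the probability measure proportional to $G_{p+2}\,dx$. So there is $\bar\rho<1$ such that, for $p\le q\le n$ and any bounded function $F$ of $x_{q:n}$,
$$|\mathbb Q_n(F|x_p)-\mathbb Q_n(F)|\le C\bar\rho^{\,q-p}\|F\|.\tag{6.2}$$

Let $\tilde t_k$ and $\tilde\varphi$ be $t_k$ and $\varphi$ centred under $\mathbb Q_n$. Put $\chi_k=\mathbb Q_n(\tilde t_k\tilde\varphi)$, so that $\zeta_n(\varphi)=\sum_k\chi_k$. Conditioning $\tilde\varphi$ on $x_k$ and using (6.2) gives
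$$|\mathbb Q_n(\tilde\varphi|x_k)|+|\chi_k|\le C\bar\rho^{\,n-k},\qquad|\mathbb Q_n(\tilde t_k\tilde\varphi|x_p)-\chi_k|\le C\bar\rho^{\,n-p}\quad(k>p).\tag{6.3}$$
In particular $|\zeta_n(\varphi)|\le C$. Similarly, $|\mathbb Q_n(\tilde t_k\tilde t_l)|\le C\bar\rho^{\,|k-l|}$.

**Lemma 6.1.** *Under (A2), the mean square error of Algorithm 1 is at most $C\{(n+1)/N+(n+1)^7/N^2\}$. If $N_0\ge1$, then also $\|\mathbb Q_n^N(\varphi)-\eta_n(\varphi)\|_4\le C/\sqrt N$.*

*Proof.* If $N_0=0$, the claim follows from $|\zeta_n(\varphi)|\le C$. Otherwise $N_p\ge N/(20(n-p+1)^2)$ for all $p$.

We use the usual telescoping argument (Del Moral, 2004). For a bounded path function $F$, put $F_p=\mathbb Q_n(F|x_{0:p})-\mathbb Q_n(F)$ and $Z_p=\mathbb Q_p^N(G_pF_p)/\mathbb Q_p^N(G_p)$, with $Z_{-1}=0$. Then $Z_n=(\mathbb Q^N_n-\mathbb Q_n)(F)$ and
$$Z_p-Z_{p-1}=\mathbb Q_p^N\big(G_p(F_p-Z_{p-1})\big)/\mathbb Q^N_p(G_p).$$
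Given the earlier generations, the numerator is an average of $N_p$ independent centred variables. The Marcinkiewicz–Zygmund inequality and (6.1) give, for $r\in\{2,4\}$,
$$\|(\mathbb Q_n^N-\mathbb Q_n)(F)\|_r\le C\sum_{p=0}^nN_p^{-1/2}\big(\mathbb E\,\mathbb Q_p^N(|F_p|^r)\big)^{1/r}.\tag{6.4}$$
Taking $F=\varphi$ and using (6.3) proves the second claim. The same argument at any time $q\le n$ gives the crude bound
$$\|(\mathbb Q_q^N-\mathbb Q_q)(F)\|_4\le C(n+1)^2\|F\|/\sqrt N.\tag{6.5}$$

Now let $S_p=\sum_{k\le p}\tilde t_k$ and $F=S_n\tilde\varphi$. The error of Algorithm 1 equals
$$(\mathbb Q_n^N-\mathbb Q_n)(F)-\mathbb Q_n^N(S_n)\mathbb Q_n^N(\tilde\varphi).$$
By (6.3), $|F_p|\le C\bar\rho^{\,n-p}(|S_p|+n-p+1)$. By (6.1), $\mathbb Q_p(S_p^2)\le C\mathbb Q_n(S_p^2)\le C(n+1)$. Then (6.5) gives
$$\mathbb E\,\mathbb Q_p^N(S_p^2)\le C(n+1)+C(n+1)^4/\sqrt N.$$
By (6.4), the first error term has mean square at most $C(n+1)/N+C(n+1)^4/N^{3/2}$. By (6.5) and the second claim, the product term has mean square at most $C(n+1)^6/N^2$. The arithmetic–geometric mean inequality completes the proof. ∎

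The next two lemmas use homogeneity.

**Lemma 6.2.** *There are an integer $m$ and a constant $C$, depending only on $\rho,\delta,c$, with the following property. For every homogeneous model satisfying (A2), every $\varphi$ with $\operatorname{osc}\varphi\le1$ and every $n_1\ge m$,*
$$d_j:=\zeta_{n_1+(j+1)m}(\varphi)-\zeta_{n_1+jm}(\varphi)=\langle u,B^jv\rangle\qquad(j\ge0)$$
*for some vectors $u,v$ and operator $B$ on a Hilbert space, with $\|u\|\|v\|\le C$ and $\|B\|_{\rm tr}\le1/8$.*

*Proof.* We may assume $\|\varphi\|\le1$. Call a sequence *regular* if it has the form $x_\infty+\langle u,B^jv\rangle$, where $\|B\|\le1/2$ and $|x_\infty|$, $\|u\|\|v\|$, $\|B\|_{\rm tr}$ are bounded in terms of $\rho,\delta,c$. Direct sums and tensor products show that the sum and the product of two regular sequences are regular.

If $\|u\|\|v\|\le1/2$ and $\|B\|_{\rm tr}\le1/2$, then $1/(1+\langle u,B^jv\rangle)$ is also regular. Indeed, after scaling so that $\|u\|,\|v\|\le2^{-1/2}$, it equals
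$$1+\Big\langle\bigoplus_{k\ge1}(-u)^{\otimes k},\Big(\bigoplus_{k\ge1}B^{\otimes k}\Big)^j\bigoplus_{k\ge1}v^{\otimes k}\Big\rangle.$$

The kernel of $Q^2$ lies between two positive constants. Birkhoff's (1957) theorem therefore provides $\Lambda>0$ and functions $h,\nu$, bounded above and below, with
$$Q^2h=\Lambda h,\qquad\nu Q^2=\Lambda\nu,\qquad\nu(1)=\nu(h)=1.$$
Moreover, the kernel of $\Lambda^{-k}Q^{2k}$ converges uniformly and geometrically to $\Pi(x,x')=h(x)\nu(x')$. All constants depend only on $\rho,\delta$.

Work on $L^2(dx)$. For a multiple $m_0$ of $4$, put $A=\Lambda^{-m_0/2}Q^{m_0}$ and
$$B_0=A-\Pi=(\Lambda^{-m_0/4}Q^{m_0/2}-\Pi)^2.$$
Bounded kernels are Hilbert–Schmidt, and the trace norm of a product is at most the product of the Hilbert–Schmidt norms. We may thus fix $m_0$ so that $\|B_0\|_{\rm tr}\le1/4$ and $|B_0(x,x')|\le\frac12\inf h$. Note that $B_0\Pi=\Pi B_0=0$.

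Let $A'=\Lambda^{-m_0/2}\nabla(Q^{m_0})-\beta A$, with the bounded scalar $\beta$ chosen so that $\Pi A'\Pi=0$. The product rule applied to $Q^{m_0/2}Q^{m_0/2}$ shows that $\|A'\|_{\rm tr}\le C$.

For $m_0\le n_0<2m_0$, let $\gamma$ and $\gamma'$ be the densities of $\pi Q^{n_0}$ and $\nabla(\pi Q^{n_0})$, each divided by $\pi Q^{n_0}(h)$. Then $\|\gamma-\nu\|\le1/2$ and $\|\gamma'\|\le C$. For $\psi\in\{1,\varphi\}$ put
$$x_j(\psi)=\gamma A^j\psi,\qquad x_j'(\psi)=\gamma'A^j\psi+\sum_{i<j}\gamma A^iA'A^{j-1-i}\psi.$$
The quotient rule gives
$$\zeta_{n_0+jm_0}(\varphi)=\frac{x_j'(\varphi)}{x_j(1)}-\frac{x_j(\varphi)x_j'(1)}{x_j(1)^2},\tag{6.6}$$
because the terms involving $\beta$ cancel.

With $\Pi^\perp=I-\Pi$, we have $A^j=\Pi+B_0^j\Pi^\perp$. So $x_j(\psi)$ and $\gamma'A^j\psi$ are regular. So is $1/x_j(1)$, since $x_j(1)=1+\langle\gamma-\nu,B_0^j1\rangle$. Writing $E_j=(I-B_0)^{-1}(I-B_0^j)$ and $A''=\Pi^\perp A'\Pi^\perp$,
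$$\sum_{i<j}A^iA'A^{j-1-i}=\Pi A'\Pi^\perp E_j+E_j\Pi^\perp A'\Pi+\sum_{i<j}B_0^iA''B_0^{j-1-i}.$$
The last sum is $\tau^{-1}$ times the upper right block of $\begin{pmatrix}B_0&\tau A''\\0&B_0\end{pmatrix}^j$. For a small fixed $\tau>0$, this block operator has norm at most $1/2$ and bounded trace norm. Hence $x'_j(\psi)$ is regular, and so is (6.6).

Write (6.6) as $x_\infty+\langle u,B^jv\rangle$. Choose a constant $q$ with $\|B^q\|_{\rm tr}\le2^{1-q}\|B\|_{\rm tr}\le1/8$, and put $m=qm_0$. Any $n_1\ge m$ has the form $n_0+j_0m_0$, and then $d_j=\langle u,(B^q)^j(B^q-I)B^{j_0}v\rangle$. ∎

**Lemma 6.3.** *There is a constant $C_0$ in (2.2) with the following property. Let $d_j$ be as in Lemma 6.2, and suppose that $|[z^j]\hat d-d_j|\le\omega$ for $j<\ell$. Then the fit in Algorithm 2 satisfies*
$$\sum_{j\ge2\ell}\big|[z^j](\hat e/\hat p)-d_j\big|\le C\,(2^{-\ell}\omega+1/\ell!).$$

*Proof.* For a trace class operator $T$, we have $|\det(I+T)|\le\exp\|T\|_{\rm tr}$. Also, $\det(I+zT)$ is entire, and its $k$th coefficient has modulus at most $\|T\|_{\rm tr}^k/k!$ (Simon, 2005, Chapter 3). Put
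$$p(z)=\det(I-zB),\qquad e(z)=\det(I-zB+v\langle u,\cdot\rangle)-p(z).$$
The rank-one determinant formula gives $e=pd$ on $|z|<8$, where $d(z)=\sum_jd_jz^j$. The function $e$ is entire with $|e(z)|\le C\exp(|z|/8)$. Cauchy's estimate at radius $8k$ then gives $|e_k|\le C_0/k!$ for a suitable $C_0$. Thus $(p,e)$ satisfies (2.2).

The truncation of $(p,e)$ to degree less than $\ell$ is feasible, with objective value at most $2\omega$. Therefore $|[z^k](\hat pd-\hat e)|\le4\omega$ for $k<\ell$. Consider the entire function
$$W=\hat pe-\hat ep=p\,(\hat pd-\hat e).$$
The second expression gives $|[z^k]W|\le8\omega$ for $k<\ell$. The first expression and (2.2) give $|[z^k]W|\le2C_0(9/8)^k/k!$ for every $k$.

On $|z|\le2$, both $|p|$ and $|\hat p|$ are at least $2-\exp(1/4)>1/2$. On this disc, therefore,
$$|d-\hat e/\hat p|\le4|W|\le C(2^\ell\omega+3^\ell/\ell!).$$
Apply Cauchy's estimate on $|z|=2$ and sum over $j\ge2\ell$. ∎

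The lower bound needs an information inequality on trees. Take a finite rooted tree whose leaves all have depth $L$, with an orthogonal $2\times2$ matrix on each edge. The root has a uniform *type* $U\in\mathcal U$. Given the type $u$ of a vertex, its children have independent types with densities $u'\mapsto1+\lambda u'\cdot Ou$, where $O$ is the matrix on the edge.

At each time $t=0,\dots,T-1$, a *strategy* either idles or queries the type of a leaf. Its choice may depend on earlier answers and on an independent seed. Let $I_t$ indicate a query at time $t$, and let $\mathcal F_t$ be generated by the seed and the answers before time $t$. Put
$$z_t=\mathbb E(U|\mathcal F_t),\qquad\Delta_t=z_{t+1}-z_t,\qquad z_t^*=\max_{t'\le t}|z_{t'}|,\qquad y_t=(z_t^*)^2+|\Delta_t|^2.$$

For binary types and a fixed set of leaves, an information bound of $\lambda^{2L}$ per leaf is due to Evans et al. (2000). We need the same rate for rotations and adaptive queries. A constant loss at each level would erase the factor $\sqrt L$ in (4.2).

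**Lemma 6.4.** *There is an absolute constant $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, every tree and every strategy satisfy*
$$\mathbb E|z_T|^2\le\mathbb E\sum_t|\Delta_t|^2\Big(1+\frac{y_t}{60}\Big)\le3\lambda^{2L}\,\mathbb E\sum_tI_t.\tag{6.7}$$

*Proof.* Constants in this proof are absolute. The first inequality holds because $z_t$ is a martingale with $z_0=0$. We prove the second by induction on $L$. For $L=0$ only the first query contributes, and it contributes $2(1+2/60)<3$.

Let $\omega_t\in[0,1]$ be adapted and nonincreasing. If the second inequality holds for all strategies on a tree, it also holds with $\omega_t$ inserted in both sums. To see this, stop the strategy as soon as $\omega_t\le s$ and integrate over $s\in(0,1)$. We call this the *weighted form*.

*Step 1: an entropy bound.* Let $\mu_t$ be the conditional law of $U$ given $\mathcal F_t$, and let $H(\mu)$ denote relative entropy with respect to the uniform law. If $\mu$ has mean $z=(z_1,z_2)$, superadditivity over the two coordinates gives
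$$H(\mu)\ge\sum_{i=1}^2\Big(\frac{z_i^2}2+\frac{z_i^4}{12}\Big)\ge\frac{|z|^2}2+\frac{|z|^4}{24}.$$
Summation by parts and Doob's inequality give
$$\mathbb E\sum_t(z_t^*)^2|\Delta_t|^2\le\mathbb E\big[(z_T^*)^2|z_T|^2\big]\le\tfrac{16}9\mathbb E|z_T|^4.$$
The inequality $|z+\Delta|^4\ge|z|^4+4|z|^2z\cdot\Delta+|\Delta|^4/3$ gives $\mathbb E\sum_t|\Delta_t|^4\le3\mathbb E|z_T|^4$. Hence
$$\mathbb E\big[4H(\mu_T)-|z_T|^2\big]\ge\mathbb E\sum_t|\Delta_t|^2(1+y_t/30).$$
Put $\beta_t=(z_t^*)^2/60$. Since $\mu_t$ is a martingale, the middle expression in (6.7) is at most
$$\mathbb E\sum_t\Big\{4\,\mathrm{KL}(\mu_{t+1}\|\mu_t)-(1+\beta_t)|\Delta_t|^2\Big\}.\tag{6.8}$$

*Step 2: a change of measure.* Let $w$ be a child of the root, with edge matrix $O_w$. Let $\mathbb P^w$ be the law under which the type of $w$ is uniform and independent of everything outside its subtree. Under $\mathbb P^w$ the outside types can be treated as part of the seed, so the induction hypothesis applies to this subtree. Denote its processes by $z^w_t,\Delta^w_t,z_t^{w*},y^w_t,I_t^w$, and put $a_t^w=\lambda O_w^{\mathsf T}z_t^w$. Bayes' formula gives
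$$\mu_t(u)\propto\prod_w(1+a_t^w\cdot u).$$
The density $\Lambda^w_t$ of $\mathbb P$ with respect to $\mathbb P^w$ on $\mathcal F_t$ satisfies
$$1/\Lambda_t^w=\mu_t\big(1/(1+a_t^w\cdot u)\big)=1-a_t^w\cdot z_t+O(|a_t^w|^2).$$
Consequently, for a suitable $C_1$,
$$|\Lambda_t^w-1|\le\frac{(z_t^*)^2}{1000}+C_1\lambda^2(z_t^{w*})^2=:1-\omega_t^w.\tag{6.9}$$
The process $\omega^w_t$ is adapted and nonincreasing, and it lies in $[0,1]$ for small $\lambda$.

*Step 3: one query.* Suppose that $I_t^w=1$. Write $\mu=\mu_t$, $\beta=\beta_t$, $a=a_t^w$, $d=a_{t+1}^w-a_t^w$ and $v(u)=u/(1+a\cdot u)$. Then
$$\frac{\mu_{t+1}}{\mu}=\frac{1+d\cdot v}{1+d\cdot\mu(v)},\qquad\frac{\Lambda^w_{t+1}}{\Lambda^w_t}=1+d\cdot\mu(v).$$
So (6.8) equals $\sum_w\mathbb E^w\sum_tI_t^w\Lambda_t^w\,\Gamma(\mu,a,d)$, where
$$\Gamma=4\mu\Big((1+d\cdot v)\log\frac{1+d\cdot v}{1+d\cdot\mu(v)}\Big)-(1+\beta)\frac{|\operatorname{Cov}_\mu(u,v)\,d|^2}{1+d\cdot\mu(v)}.$$

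For $\lambda\le1/24$ we have $|a|,|d|\le1/8$. The function $\Gamma$ is smooth on a neighbourhood of this compact range of $(\mu,a,d,\beta)$, and it vanishes to second order at $d=0$. Thus $\Gamma=d^{\mathsf T}\mathcal G\,d$, with the smooth matrix
$$\mathcal G(\mu,a,d)=\int_0^1(1-s)(\nabla_d^2\Gamma)(\mu,a,sd)\,ds.$$
If $\Sigma$ is the covariance matrix of $\mu$, completing the square gives
$$d^{\mathsf T}\mathcal G(\mu,0,0)d=2d\cdot\Sigma d-(1+\beta)|\Sigma d|^2\le\frac{|d|^2}{1+\beta}\le\Big(1-\frac\beta2\Big)|d|^2.$$

Let $\check\mu$ be the image of $\mu$ under $u\mapsto-u$. Then $\mathcal G(\check\mu,-a,-d)=\mathcal G(\mu,a,d)$. So the gradient of $\mathcal G$ in $(a,d)$ at the origin changes sign when $\mu$ is replaced by $\check\mu$. The measure $\mu-\check\mu$ has density $2z_t\cdot u$, so this gradient is $O(|z_t|)$. Taylor's formula now gives
$$\Gamma\le|d|^2\Big(1-\frac\beta2+C|z_t|(|a|+|d|)+C(|a|^2+|d|^2)\Big).$$
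Put $x=(z_t^*)^2\le2$ and $y=y_t^w\le10$. Since $|d|=\lambda|\Delta^w_t|$ and $|a|^2+|d|^2\le\lambda^2y$,
$$\Gamma\le\lambda^2|\Delta_t^w|^2\Big(1-\frac x{240}+C\lambda^2y\Big).$$

*Step 4: summation.* By (6.9),
$$\Lambda_t^w\Big(1-\frac x{240}+C\lambda^2y\Big)\le1-\frac x{400}+C'\lambda^2y\le\omega_t^w\Big(1+\frac y{60}\Big),$$
provided $\lambda$ is below an absolute constant $\lambda_0$. Apply the weighted form of the induction hypothesis, and then $\omega_t^w\le\Lambda_t^w$. This bounds (6.8) by
$$3\lambda^{2L}\sum_w\mathbb E^w\sum_t\omega_t^wI_t^w\le3\lambda^{2L}\sum_w\mathbb E\sum_tI_t^w=3\lambda^{2L}\,\mathbb E\sum_tI_t.\qquad∎$$

### 6.1 Proof of Theorem 3.1

Run the algorithm on the randomly relabelled model of Section 4. The permutation can be sampled as the run proceeds. A label first named by the algorithm receives a uniform unused state. A state first produced by the simulator receives a uniform unused label.

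*An ideal experiment.* Modify this procedure in three ways.

- Every newly named label receives an independent uniform state.
- Every simulation receives a new label.
- An evaluation of $f_k(x'|x)$ returns $K/D$ if the label $x'$ was simulated from $x$ by the kernel $f_k$, and $0$ otherwise. In the homogeneous case all the $f_k$ count as one kernel.

Call a label *initial* if it was named by the algorithm or drawn from $\pi$. List the $b$ coordinates of all labels and the $a$ coordinates of the initial labels. These are at most $4\overline N$ independent uniform elements of $\mathbb Z/K\mathbb Z$. Let $E$ be the event that two of them are within distance $2D(n+1)$. For $K$ large enough, $\mathbb P(E)\le1/8$.

Outside $E$, all states are distinct. The ideal answers to density evaluations also agree with (4.3). Indeed, if $x$ is not the parent of $x'$, then $a'-b$ misses every window in (4.3). If it is the parent, then $a'-b$ lies in the window of the kernel that was used, and the windows of distinct kernels are disjoint. So the real and ideal experiments can be coupled to agree with probability at least $7/8$.

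*Reduction to trees.* Take $\overline N$ independent trees of depth $L$. Each internal vertex has $\overline N$ children with matrix $R$ and $\overline N$ children with matrix $R^{-1}$. The root types have density $1+\sigma\varepsilon u_1$.

A player who does not know $\sigma$ can reproduce the ideal experiment by querying leaves. The player generates all labels and signs $s$. Each coordinate $u^i$ of a label is either generated by the player or assigned to a vertex of depth $i$, as follows.

- In a simulation whose kernel contains $F_0$, the coordinate $u'^{\,0}$ is assigned to an unused root.
- If the kernel contains $F_i$ and the parent's $u^{i-1}$ is assigned to a vertex, then $u'^{\,i}$ is assigned to an unused child of that vertex with matrix $R^s$.
- Every other coordinate has a conditional law known to the player, who samples it.

Only an evaluation of $\varphi$ can require a query, and it requires at most one leaf. So the player makes at most $N$ queries.

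Let $P_\sigma$ be the law of the player's seed and answers. Under $P_0$ the trees remain independent given these data. Let $z^{(j)}$ be the conditional mean, under $P_0$, of the type of the $j$th root. Then
$$\frac{dP_\sigma}{dP_0}=\prod_j\big(1+\sigma\varepsilon z_1^{(j)}\big).$$
We have $\mathbb E_0z^{(j)}=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Apply Lemma 6.4 to each tree, with the other trees included in the seed. This gives
$$\mathrm{KL}(P_0\|P_{\pm1})\le\varepsilon^2\sum_j\mathbb E_0|z^{(j)}|^2\le3\varepsilon^2\lambda^{2L}N\le3\kappa^4\le\frac18.$$

By Pinsker's inequality, $P_1$ and $P_{-1}$ are within $1/2$ in total variation. So for some $\sigma\in\{-1,1\}$, the output $\hat\zeta$ satisfies $\sigma\hat\zeta\le0$ with probability at least $1/4$ in the ideal experiment. In the real experiment this probability is at least $1/8$, and the same is then true for some fixed permutation. For that model the mean square error is at least $a_*^2/8$. Both parts of the theorem follow from (4.1) and (4.2). ∎

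### 6.2 Proof of Theorem 3.2

All outputs have bounded errors when $N$ is bounded, so we may assume that $N$ exceeds a constant. (For bounded $N$ in part (iii), return any one value of $\varphi$.) For horizons $n=O(\log N)$, Lemma 6.1 gives mean square error at most $C(n+1)/N$.

*(i)* This settles the case $n<(2\ell+2)m$. Otherwise $J>2\ell$ and
$$\zeta_n(\varphi)=a_{2\ell}+\sum_{j=2\ell}^{J-1}d_j.$$
Lemma 6.1 gives $\mathbb E(\hat a_{2\ell}-a_{2\ell})^2\le C\ell/N$, and $\mathbb E(\hat a_j-a_j)^2\le C\ell^2/N$ for $j\le\ell$. Hence $\omega=\max_{j<\ell}|[z^j]\hat d-d_j|$ satisfies $\mathbb E\omega^2\le C\ell^3/N$. By Lemma 6.3, the mean square error of Algorithm 2 is at most
$$C\Big(\frac\ell N+\frac{4^{-\ell}\ell^3}N+\frac1{(\ell!)^2}\Big)\le\frac{C\ell}N.$$

*(ii) and (iii).* Let $L=\lceil\log N/\log(1/\bar\rho)\rceil$. If $n\le L$, apply Lemma 6.1 directly.

Otherwise put $q=n-L$ and fix a state $x$. Run Algorithm 1 on the model that starts at time $q+1$ with density $f_{q+1}(\cdot|x)$. This model satisfies (A2), and its path law is $\mathbb Q_n(\cdot|X_q=x)$. Its filter derivative at time $n$ is
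$$\sum_{k>q}\big\{\mathbb Q_n(\tilde t_k\tilde\varphi|x)-\mathbb Q_n(\tilde t_k|x)\,\mathbb Q_n(\tilde\varphi|x)\big\}.$$
By (6.3), this differs from $\zeta_n(\varphi)$ by at most $CL\bar\rho^{\,L}\le CL/N$. Its filter differs from $\eta_n(\varphi)$ by at most $C/N$. Lemma 6.1 now gives both claims. ∎
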